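# Distortion and Dimension Limits for Safe Bayesian Optimization in Latent Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Bayesian optimization can be scaled to high-dimensional inputs by fitting the Gaussian process in the latent space of an encoder. Wei et al. showed that step-wise probabilistic safety survives this reduction when the encoder is an exact isometry. We study how far that hypothesis can be relaxed. Our setting is a fixed encoder, $N$ candidate points, $T$ evaluations with constant noise, and a radial kernel such as the Matérn or squared exponential. The guarantee must hold under every adaptive sampling policy.

For $N\ge T^3$, we prove that the worst-case tolerable distortion is of order exactly $1/(T\sqrt{\min\{\log N,T\}})$. We then consider arbitrary encoders, which need not preserve distances. For $T^3\le N\le e^T$, we construct domains on which every encoder into at most $cT^2\log N/\log T$ dimensions fails: some policy evaluates a certified but unsafe point with probability nearly $1/2$. This holds at every nominal safety level, for nonpositive thresholds that the prior strictly certifies. In the same range, $O(T^2\log^2N)$ dimensions always suffice. For polynomially many candidates, the worst-case latent dimension is therefore $T^2$ up to logarithmic factors.

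## 1 Introduction

Safe Bayesian optimization (BO) evaluates a parameter only after a Gaussian process (GP) model has certified it. For controllers with thousands of parameters, the HdSafeBO algorithm of Wei, Yi, Li, Soedarmadji and Sui [1] computes this certificate in a latent space. Their Proposition 4.3 justifies the step. An isometric encoder leaves the posterior unchanged, so a certified point is safe with the nominal probability, whatever the sampling history.

An exact isometry cannot go below the affine dimension of the domain, and learned encoders are only approximately isometric. Wei et al. accordingly recommend checking distance preservation before optimizing. This leaves two questions. How accurately must distances be preserved? And can an encoder designed for safety, with no regard for distances, use far fewer dimensions?

In this paper, we answer the first question up to constants and the second up to factors logarithmic in $N$ and $T$. For $T^3\le N\le e^T$, under the assumptions of Sections 3 and 4, the results are as follows.

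| | Sufficient on every domain | Insufficient on some domain |
|---|---|---|
| Distortion | $c/(T\sqrt{\log N})$, for every encoder | $C/(T\sqrt{\log N})$, for some encoder |
| Latent dimension | $CT^2\log^2N$, for some encoder | $cT^2\log N/\log T$, for every encoder |

Our main result is the dimension lower bound. Its hard domains lie in dimension $O(T^2\log N)$, so no encoder compresses them safely by more than a factor $O(\log T)$. Their distances can nevertheless be preserved to one percent in $O(\log N)$ dimensions.

## 2 Related Work

### 2.1 Safe Bayesian Optimization

SafeOpt [2] restricts sampling using GP confidence bounds. HdSafeBO [1] relaxes this to a per-step probability and adds the encoder. Its isometry proposition is the closest result to ours, and is the case $\varepsilon=0$ of Theorem 4.1.

Fiedler et al. [3] examine how safety guarantees depend on modelling assumptions. Other work bounds the effect of a misspecified function class [4] or prior [5] on reward. Mutný and Krause [6] bound posterior errors by a polynomial in the sample size times the uniform kernel error, and Daskalakis et al. [7] study kernel approximations for fixed designs. We obtain the sharp factor under a GP prior and adaptive sampling, with errors measured in posterior standard deviations.

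### 2.2 Dimension Reduction

Random embeddings [8] and autoencoders [9] are standard in high-dimensional BO. The Johnson–Lindenstrauss lemma [10] embeds any $N$ points in $O(\varepsilon^{-2}\log N)$ dimensions with distortion $\varepsilon$. Larsen and Nelson [11] and Alon and Klartag [12] proved matching lower bounds by encoding arguments.

We borrow their strategy of counting rounded embeddings. Their theorems do not apply here, because a safe encoder need not preserve distances. We instead show that one latent model cannot serve many different geometries, and amplify the failure probability with the box argument of Erdős [13].

Accumulating small correlations by selection is an old idea [14], and adaptive queries are known to break linear sketches [15]. Calandriello et al. [16] obtain accurate GP variances by rebuilding an embedding as data arrive. We consider an encoder fixed in advance, as in [1].

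## 3 Problem Formulation

Let $\mathcal X\subset\mathbb R^D$ be the domain. A point is *safe* if $g(x)\ge h(x)$, where $g$ is unknown and the threshold $h$ is known. Wei et al. use a constant threshold. A varying threshold is equivalent to a known prior mean.

Call a profile $\kappa$ *admissible* if
$$\kappa(\rho)=\int e^{-\tau\rho^2/2}\,\nu(d\tau)$$
for a probability measure $\nu$ on $(0,\infty)$, and $\kappa$ is Hölder continuous and decays at least polynomially. All squared exponential, Matérn and rational quadratic profiles are admissible.

**Assumption 3.1.** The function $g$ is a centered GP with kernel $k(x,x')=\kappa(|x-x'|)$, where $\kappa$ is admissible. Observations are $y_t=g(x_t)+\zeta_t$, with independent noise $\zeta_t\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma>0$.

A *policy* chooses $x_t$ from past observations. It may also use information independent of $g$ and its noise, such as observations of an independent objective. Conditioning on that information makes the policy deterministic. With the usual kernel vector $k_t(x)$ and matrix $K_t$, the posterior is
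$$\mu_t(x)=k_t(x)^\top(K_t+\sigma^2I)^{-1}y_{1:t},\qquad \sigma_t^2(x)=1-k_t(x)^\top(K_t+\sigma^2I)^{-1}k_t(x).$$
The *posterior safety probability* is $s_t(x)=\Phi\big((\mu_t(x)-h(x))/\sigma_t(x)\big)$.

An *encoder* is any map $\Pi:\mathcal X\to\mathbb R^d$. The latent GP uses the kernel $\tilde k(x,x')=\tilde\kappa(|\Pi x-\Pi x'|)$, with $\tilde\kappa$ admissible. It computes $\tilde\mu_t,\tilde\sigma_t,\tilde s_t$ from the same observations. Given a level $\alpha\in(0,1)$, put $\beta=\Phi^{-1}(1-\alpha)$. A point is *certified* if
$$\tilde\mu_t(x)+\beta\tilde\sigma_t(x)\ge h(x),\quad\text{equivalently}\quad \tilde s_t(x)\ge\alpha .$$
The encoder has *distortion* at most $\varepsilon$ if, for all $x,x'\in\mathcal X$,
$$(1-\varepsilon)|x-x'|^2\le|\Pi x-\Pi x'|^2\le(1+\varepsilon)|x-x'|^2 .$$

Constants $c,C>0$ may change between occurrences. They never depend on $T$, $N$, $D$ or $d$.

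## 4 Limits of Safe Optimization in Latent Spaces

The constructions are described in Section 5, and all proofs are in Appendix A.

### 4.1 Safe optimization with approximate isometry

We first extend the guarantee of [1] to approximate isometries.

**Theorem 4.1.** *Let Assumption 3.1 hold, with $\tilde\kappa=\kappa$ and $N=|\mathcal X|\le\infty$. Let $\Pi$ have distortion at most $\varepsilon\le1/2$. For $\delta\in(0,1/2)$, put*
$$\Lambda=\min\{\log(2NT/\delta),\ T+\log(1/\delta)\}.$$
*Under any policy, with probability at least $1-\delta$, for all $t\le T$ and $x\in\mathcal X$,*
$$|\tilde\mu_t(x)-\mu_t(x)|\le C\varepsilon T\sqrt\Lambda\;\tilde\sigma_t(x),\qquad \frac1{1+C\varepsilon T}\le\frac{\tilde\sigma_t^2(x)}{\sigma_t^2(x)}\le1+C\varepsilon T. \tag{1}$$
*If $\varepsilon\le c\eta/(T\sqrt\Lambda)$ with $\eta\in(0,1)$, then $|\tilde s_t-s_t|\le\eta$ on this event. Every certified point then has posterior safety probability at least $\alpha-\eta$. The constants depend only on $\sigma$.*

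The proof identifies the GP's dual weights with the posterior mean of the noise. Jensen's inequality then reduces the adaptive error to a martingale.

### 4.2 Sharpness of the distortion bound

**Theorem 4.2.** *Let Assumption 3.1 hold with $\tilde\kappa=\kappa$. Fix $\alpha,\eta\in(0,1)$ and $h_0\in\mathbb R$. For all large $T$ and $T^3\le N\le e^T$, there exist:*

- *a domain of at most $N$ points, containing a point $x_*$;*
- *an encoder of distortion at most $C/(T\sqrt{\log N})$;*
- *a policy making at most $T$ evaluations, the last always at $x_*$;*

*such that, when $h(x_*)=h_0$, the last evaluation is certified with probability at least $1-\eta$. It is safe only with probability $\Phi(-h_0)$.*

*If also $h\le-C$ at the other points, then with probability at least $1-\eta$ all evaluations are certified.*

For large $h_0$, the run is fully certified and ends at an unsafe point with probability close to one. The policy's adaptive choices use only latent predictions.

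Theorems 4.1 and 4.2 match up to constants. Taking $N=\lfloor e^T\rfloor$ shows that the sharp tolerance over domains of unrestricted size is $\Theta(T^{-3/2})$.

### 4.3 A dimension lower bound for arbitrary encoders

Theorem 4.2 exhibits one bad encoder, and leaves open whether a better one could be low-dimensional. Our main theorem rules this out in the worst case.

**Theorem 4.3.** *Let Assumption 3.1 hold, and fix any admissible $\tilde\kappa$. Fix $\alpha\in(0,1)$, $\eta\in(0,1/2)$ and a constant threshold $h_0$ with $h_0\le0$ and $h_0<\beta$. For all large $T$ and $T^3\le N\le e^T$, there is a domain $\mathcal X\subset\mathbb R^D$, with $|\mathcal X|\le N$ and $D\le CT^2\log N$, that has the following property.*

*For every map $\Pi:\mathcal X\to\mathbb R^d$ with*
$$d\le c\,\frac{T^2\log N}{\log T},$$
*there is a policy making at most $T$ evaluations such that, with probability at least $1/2-\eta$, its last point is certified, is unsafe, and has posterior safety probability at most $\eta$ when chosen.*

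*If the threshold is lowered to $-CT$ outside a fixed set of at most $C$ points, all earlier evaluations are certified on the same event.*

The encoder may be nonlinear and may depend on $\mathcal X$, $T$ and $\alpha$. It can absorb any fixed latent length scales. The condition $h_0<\beta$ says that the prior strictly certifies each point. The hypotheses cover the optimistic setting of [1], where $h_0=0$ and $\beta>0$.

An exact isometry with $\tilde\kappa=\kappa$ never certifies a point with $s_t<\alpha$. It therefore keeps the probability of a certified unsafe evaluation at most $1-\alpha$ at each step. Theorem 4.3 breaks the first property whenever $\alpha>\eta$, and the second whenever $\alpha>1/2+\eta$.

Combining Theorem 4.1 with the Johnson–Lindenstrauss lemma gives the upper bound.

**Corollary 4.4.** *Let Assumption 3.1 hold with $\tilde\kappa=\kappa$. Every $N$-point domain has an encoder into $O(\eta^{-2}T^2\log N\log(2NT/\delta))$ dimensions with the following property. Under any policy, with probability at least $1-\delta$, $|\tilde s_t(x)-s_t(x)|\le\eta$ for all $x$ and all $t\le T$.*

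## 5 Hard Instances

**Parameters.** Fix an integer $q\ge1$ and a constant $\Gamma\ge1$. Let $m$ be the largest even integer with $2qm<T$, and set
$$L=\lfloor N^{1/(200q)}\rfloor,\qquad n=m\Big\lceil\frac{m\log L}{\Gamma^2}\Big\rceil,\qquad r=\sqrt{\frac{1-1/m}{n}},\qquad N_0=\Big\lfloor\frac N{2q}\Big\rfloor .$$
Limits are taken as $T\to\infty$ with $q,\Gamma$ fixed, uniformly over $T^3\le N\le e^T$. For large $T$,
$$r=\frac{(1+o(1))\Gamma}{m\sqrt{\log L}},\qquad mL\le\min\{e^{m/32},N_0/2\},\qquad q(1+n+N_0)\le N. \tag{2}$$
In particular, $mr=O((\log T)^{-1/2})$.

**Clusters.** A *cluster* consists of a *target* $e_0$, $m$ *anchors* $(e_i)_{i\in S}$, and at least $m$ *probes* $b_j$. The target and anchors are orthonormal. The probes are unit vectors with
$$\langle b_j,e_0\rangle=m^{-1/2},\qquad\langle b_j,e_i\rangle=rA_{ji},\qquad A_{ji}\in\{\pm1\}.$$
The cluster is *regular* if every set $J$ of $m$ probes satisfies
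$$\sum_{j\ne j'\in J}\big(\langle b_j,b_{j'}\rangle-1/m\big)^2\le(\log T)^{-1/2}. \tag{3}$$
The *ideal cluster* instead has $\langle b_j,e_i\rangle=0$ for every anchor, and $\langle b_j,b_{j'}\rangle=1/m$ for $j\ne j'$.

**Two-batch designs.** A *two-batch design* evaluates the anchors and forms $u=Qy_S$, where $Q$ subtracts the mean of a vector. It then evaluates a list $J(u)$ of $m$ distinct probes.

The mechanism is as follows. The GP predicts the target from the difference between the two batch averages, multiplied by about $\sqrt m$. The small inner products $\pm r$ change the prediction at a typical probe by about $r\sqrt m$. Selecting the most extreme of $L$ probes raises this to $r\sqrt{m\log L}\approx\Gamma/\sqrt m$. The prediction at the target therefore moves by order $\Gamma$.

### 5.1 The instance for distortion

Take $q=1$. The domain is the ideal cluster with probes
$$b_j=m^{-1/2}e_0+\sqrt{1-1/m}\,f_j,\qquad j\le mL,$$
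where the $f_j$ are further orthonormal vectors. For a suitable sign matrix $A$, the encoder fixes the target and anchors and sets
$$\Pi b_j=m^{-1/2}e_0+r\sum_{i\in S}A_{ji}e_i+\sqrt{1-1/m-r^2m}\;f_j. \tag{4}$$

### 5.2 The instances for dimension

For $A\in\Omega=\{\pm1\}^{N_0\times n}$, define
$$\mathcal X_A=\{e_0,\dots,e_n\}\cup\Big\{m^{-1/2}e_0+r\sum_{i=1}^nA_{ji}e_i:\ j\le N_0\Big\}\subset\mathbb R^{n+1}.$$
Partition $\{1,\dots,n\}$ into $n/m$ *blocks* of size $m$. Any block can serve as the anchor set of a cluster. Call $A$ regular if (3) holds.

For $\mathbf A=(A_1,\dots,A_q)\in\Omega^q$, the domain $\mathcal X_{\mathbf A}$ is the union of widely separated translates of $\mathcal X_{A_1},\dots,\mathcal X_{A_q}$. We show that Theorem 4.3 holds for all but an $o(1)$ fraction of these domains.

## 6 Conclusion

The isometry hypothesis of Wei et al. can be relaxed to distortion of order $1/(T\sqrt{\min\{\log N,T\}})$, and for $N\ge T^3$ no further. For $T^3\le N\le e^T$, a fixed encoder that preserves their guarantee under all policies needs, in the worst case, a dimension at least quadratic in the evaluation budget.

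**Limitations.** The dimension bounds differ by a factor $\log N\log T$, and the lower bounds are asymptotic with poor constants. Our policies are constructed for the proofs, and the one in Theorem 4.3 knows the original geometry. We do not show that Thompson sampling in a trust region follows them. Under a constant threshold, their earlier evaluations need not be certified and play the role of an initial dataset.

The encoder and hyperparameters are fixed during the run, and this restriction matters. Mapping $x$ to its projection on the span of past samples, together with its distance from that span, reproduces $\mu_t$ and $\sigma_t$ exactly in $t+1$ dimensions.

## Appendix A: Theoretical Analysis

We use four standard facts.

- **(F1)** $\Pr(\chi_T^2>2T+3z)\le e^{-z}$ for $z>0$ [17].
- **(F2)** Consider $L$ jointly Gaussian centered variables with variances at most $V$ and pairwise $L^2$ distances at least $b$. Their maximum has variance at most $V$, and its mean lies between $cb\sqrt{\log L}$ and $\sqrt{2V\log L}$ [17].
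- **(F3)** If $z$ has independent uniform signs and $B$ has zero diagonal, then $\Pr(|z^\top Bz|>t)\le2\exp(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\})$ [18].
- **(F4)** For $\Sigma,\Sigma'\succeq\sigma^2I$, Pinsker's inequality bounds the total variation distance between $\mathcal N(b,\Sigma)$ and $\mathcal N(b',\Sigma')$ by $C(|b-b'|+\|\Sigma-\Sigma'\|_F)$.

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Let $k,\tilde k$ be kernels with unit diagonal, and put $R=\tilde k-k$. For $t\le T$ observations, define*
$$\tilde w=(\tilde K_t+\sigma^2I)^{-1}\tilde k_t(x),\qquad \xi=(K_t+\sigma^2I)^{-1}y_{1:t},\qquad H_t(x)=\sum_{i\le t}R(x,x_i)\xi_i.$$
*Then*
$$|\tilde w|\le\tilde\sigma_t(x)/\sigma,\qquad 1+\|\tilde w\|_1\le C\sqrt T\,\tilde\sigma_t(x), \tag{5}$$
$$\tilde\mu_t(x)-\mu_t(x)=H_t(x)-\sum_{i\le t}\tilde w_iH_t(x_i). \tag{6}$$

*Proof.* Let $\tilde g$ be a centered GP with kernel $\tilde k$, and regard the design as fixed. Then
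$$\tilde\sigma_t^2(x)=\min_w\Big\{\operatorname{Var}\Big(\tilde g(x)-\sum_iw_i\tilde g(x_i)\Big)+\sigma^2|w|^2\Big\}, \tag{7}$$
with minimizer $\tilde w$. This gives the first bound in (5), and hence $\|\tilde w\|_1\le\sqrt T\tilde\sigma_t(x)/\sigma$. The triangle inequality in $L^2$ gives $1\le\|\tilde w\|_1+\tilde\sigma_t(x)$, which completes (5).

For (6), write $R_t=\tilde K_t-K_t$. Then
$$\tilde\mu_t(x)=\tilde w^\top(\tilde K_t+\sigma^2I-R_t)\xi=\tilde k_t(x)^\top\xi-\tilde w^\top R_t\xi.$$
Subtract $\mu_t(x)=k_t(x)^\top\xi$. ∎

*Proof of the theorem.* For $z\ge0$ and $|\varepsilon'|\le\varepsilon\le1/2$, we have $|e^{-z(1+\varepsilon')}-e^{-z}|\le\varepsilon ze^{-z/2}\le\varepsilon$. Integrating against $\nu$ gives $|R|\le\varepsilon$.

Substitute $\tilde w$ into the version of (7) for $k$. By (5),
$$\sigma_t^2\le\tilde\sigma_t^2+\varepsilon(1+\|\tilde w\|_1)^2\le(1+C\varepsilon T)\tilde\sigma_t^2.$$
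Exchanging the kernels proves the variance bound.

Let $\mathcal F_t$ be the observed history. Since $\sigma^2\xi_i=y_i-\mu_t(x_i)=\mathbb E[\zeta_i\mid\mathcal F_t]$,
$$H_t(x)=\sigma^{-2}\,\mathbb E\Big[\sum_{i\le t}R(x,x_i)\zeta_i\ \Big|\ \mathcal F_t\Big].$$
Each $x_i$ is determined by $g$ and $\zeta_1,\dots,\zeta_{i-1}$. Jensen's inequality and successive conditioning therefore give
$$\mathbb Ee^{zH_t(x)}\le e^{z^2\varepsilon^2T/(2\sigma^2)}\qquad(z\in\mathbb R).$$
For finite $N$, a union bound yields $\sup_{t,x}|H_t(x)|\le C\varepsilon\sqrt{T\log(2NT/\delta)}$ with probability at least $1-\delta$.

For the other term in $\Lambda$, the standardized prediction errors are independent standard normals under any policy. Hence
$$y_{1:t}^\top(K_t+\sigma^2I)^{-1}y_{1:t}=\sum_{i\le t}\frac{(y_i-\mu_{i-1}(x_i))^2}{\sigma_{i-1}^2(x_i)+\sigma^2}\sim\chi_t^2. \tag{8}$$
This quantity increases with $t$ and bounds $\sigma^2|\xi|^2$. Since $|H_t(x)|\le\varepsilon\sqrt T|\xi|$, (F1) gives $\sup_{t,x}|H_t(x)|\le C\varepsilon\sqrt{T(T+\log(1/\delta))}$ with probability at least $1-\delta$.

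The smaller of these bounds, together with (5) and (6), proves (1). The last assertion follows because $\Phi$ is Lipschitz and $\sup_z|\Phi(\rho z)-\Phi(z)|\le|\log\rho|$ for $\rho>0$. ∎

### A.2 Proof of Theorem 4.2

On the unit sphere, $k(x,x')=\varphi(\langle x,x'\rangle)$, where
$$\varphi(z)=\int e^{\tau(z-1)}\nu(d\tau)=\sum_{p\ge0}c_pz^p,\qquad c_p>0,\qquad\sum_pc_p=1.$$
The function $\varphi$ is 1-Lipschitz on $[-1/2,1/2]$. Write $\varphi(\pm r)=a_0\pm a$, so that $c_0\le a_0\le c_0+r^2$ and $c_1r\le a\le r$. Put $v=1+\sigma^2-c_0$. The anchor observations have covariance $vI+c_0\mathbf1\mathbf1^\top$, so $u\sim\mathcal N(0,vQ)$.

In the next two lemmas, $c$ and $C$ depend only on $\kappa$ and $\sigma$. All $o(1)$ terms are uniform over clusters and designs.

**Lemma A.2.** *For a two-batch design on a regular cluster, define*
$$W=\Big(m^{-1/2}\mathbf1^\top y_S,\ \ y_J-\frac avA_{J,S}\,u\Big)\in\mathbb R^{m+1}.$$
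*Given $u$, the vector $W$ has law $\mathcal N(0,\Sigma_J)$, where $\Sigma_J\succeq\sigma^2I$. The posterior mean at the target is a linear form $\ell_J^\top W$.*

*The same holds for the ideal cluster with $a$ replaced by $0$. The resulting $\Sigma$ and $\ell$ do not depend on $J$. Moreover:*

1. *$\|\Sigma_J-\Sigma\|_F$, $|\ell_J-\ell|$ and $(\ell_J-\ell)^\top\Sigma(\ell_J-\ell)$ are all $o(1)$.*
2. *$c\le\ell^\top\Sigma\ell\le1$, and the last $m$ coordinates of $\ell$ all equal $\theta/\sqrt m$ for some $\theta\ge c$.*

*Proof.* Assign a noise variable to each probe in advance. Put $W_0=m^{-1/2}\mathbf1^\top y_S$, and put $W_j=y_j-(a/v)A_{j,S}u$ for every probe $j$.

We have $\operatorname{Cov}(y_j,u)=aA_{j,S}Q$, while $W_0$ and $g(e_0)$ are uncorrelated with $u$. Thus the whole Gaussian family $(W_0,(W_j)_j,g(e_0))$ is independent of $u$. Given $u$, we may therefore treat $J$ as fixed. The posterior mean is $\ell_J^\top W$, where
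$$\ell_J=\Sigma_J^{-1}\gamma,\qquad\gamma=\big(\sqrt m\,c_0,\ \varphi(m^{-1/2})\mathbf1\big).$$
The vector $\gamma$ is the same for the ideal cluster. The normalized sum of the anchor noise and the probe noises form an independent $\mathcal N(0,\sigma^2I)$ summand of $W$, so $\Sigma_J\succeq\sigma^2I$.

The entries of $\Sigma_J$ are
$$\operatorname{Var}W_0=v+mc_0,\qquad\operatorname{Cov}(W_0,W_j)=\sqrt m\,a_0+\frac a{\sqrt m}A_{j,S}\mathbf1,$$
$$\operatorname{Cov}(W_j,W_{j'})=\varphi(\langle b_j,b_{j'}\rangle)+\sigma^21_{j=j'}-\frac{a^2}vA_{j,S}QA_{j',S}^\top.$$
Comparing with the ideal entries and using (3),
$$\|\Sigma_J-\Sigma\|_F\le(\log T)^{-1/4}+O(mr)+O(m^2r^2)=o(1).$$

The posterior mean has variance at most $\operatorname{Var}g(e_0)$. Hence $\ell^\top\Sigma\ell\le1$ and $|\ell|\le1/\sigma$. The identity $\ell_J-\ell=\Sigma_J^{-1}(\Sigma-\Sigma_J)\ell$ now gives $(\ell_J-\ell)^\top\Sigma_J(\ell_J-\ell)=o(1)$, and item 1 follows.

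In the ideal cluster, put $\lambda=mc_0/(v+mc_0)$ and $Z=m^{-1/2}\sum_{j\in J}W_j-\lambda W_0$. Then $Z$ is independent of $W_0$, and
$$\operatorname{Var}Z=1+\sigma^2+(m-1)\varphi(1/m)-\lambda mc_0\le2v+1,$$
$$\operatorname{Cov}(Z,g(e_0))=\sqrt m\,\big(\varphi(m^{-1/2})-\lambda c_0\big)\ge c_1.$$
The first bound uses $\varphi(1/m)\le c_0+1/m$ and $(1-\lambda)mc_0\le v$.

By symmetry among the probes, $\ell^\top W=\theta Z+\theta'W_0$, where $\theta=\operatorname{Cov}(Z,g(e_0))/\operatorname{Var}Z$. Thus $\theta\ge c_1/(2v+1)$ and $\ell^\top\Sigma\ell\ge c_1^2/(2v+1)$. ∎

Call $mL$ vectors $B_j\in\{-1,0,1\}^m$ *spread* if $|Q(B_j-B_{j'})|^2\ge m/16$ for all $j\ne j'$. A spread family defines a two-batch design. Split it into $m$ groups of size $L$, and select from group $i$ the index $j_i$ that maximizes $\langle B_j,u\rangle$.

**Lemma A.3.** *For this design, put*
$$\Delta=\frac av\big(0,\langle B_{j_1},u\rangle,\dots,\langle B_{j_m},u\rangle\big),\qquad\bar\Delta=\mathbb E\Delta.$$
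*For large $T$, we have $|\bar\Delta|\le C\Gamma$, $\ \ell^\top\bar\Delta\ge c\Gamma$ and $\mathbb E|\Delta-\bar\Delta|^2=o(1)$.*

*Proof.* The variables $\langle B_j,u\rangle$ have variances at most $vm$ and pairwise $L^2$ distances at least $\sqrt{vm}/4$. By (F2) and (2), each of the last $m$ coordinates of $\bar\Delta$ lies between $c\Gamma/\sqrt m$ and $C\Gamma/\sqrt m$. With item 2 of Lemma A.2, this gives the first two bounds. The variance bound in (F2) gives $\mathbb E|\Delta-\bar\Delta|^2\le m^2r^2/v=o(1)$. ∎

**Lemma A.4.** *Draw $N_0$ vectors in $\{-1,0,1\}^m$ with all entries independent, each entry taking any given value with probability at most $1/2$. For large $T$, they contain a spread family except with probability at most $e^{-mN_0/128}$.*

*Proof.* Let $B$ be one such vector, let $B'$ be a fixed integer vector, and put $w=B-B'$. The $m/2$ integers $w_{2i-1}-w_{2i}$ are independent, and each is nonzero with probability at least $1/2$. Also
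$$|Qw|^2\ge\tfrac12\sum_i(w_{2i-1}-w_{2i})^2.$$
Hoeffding's inequality gives $\Pr(|Qw|^2<m/16)\le e^{-m/16}$.

Scan the vectors in order, keeping one whenever it is separated from all those already kept. While fewer than $mL$ have been kept, each rejection has conditional probability at most $mLe^{-m/16}\le e^{-m/32}$. Failure requires at least $N_0/2$ such rejections. Its probability is at most $2^{N_0}e^{-mN_0/64}\le e^{-mN_0/128}$. ∎

*Proof of the theorem.* Use the instance of Section 5.1 with $x_*=e_0$. By Lemma A.4, we can choose $A$ so that the rows of $B=-A$ are spread.

The encoder (4) preserves norms and changes inner products by at most $\max\{r,r^2m\}=r$. All squared distances between distinct points are at least 1. The distortion is therefore at most $2r=O(\Gamma/(T\sqrt{\log N}))$. The image is a regular cluster, since the sum in (3) is at most $(mr)^4$.

Run the design of Lemma A.3, and then evaluate $e_0$. The latent prediction at probe $j$ from the centered data $u$ is $(a/v)A_{j,S}u$. The design thus selects the probe with the lowest such prediction in each group.

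The true cluster is ideal, so $W^*=(m^{-1/2}\mathbf1^\top y_S,y_J)$ has law $\mathcal N(0,\Sigma)$ and is independent of $u$. The latent GP uses the posterior formula of the regular cluster. By Lemmas A.2 and A.3,
$$\tilde\mu_{2m}(e_0)=\ell_J^\top(W^*+\Delta)=\ell^\top W^*+\ell^\top\bar\Delta+o_P(1).$$
The first term is a centered Gaussian of variance at most 1, and the second is at least $c\Gamma$. For a large constant $\Gamma$, we obtain $\tilde\mu_{2m}(e_0)\ge h_0+|\beta|$ with probability at least $1-\eta/2$. The target is then certified, while $\Pr(g(e_0)\ge h_0)=\Phi(-h_0)$.

For the last assertion, adjoin to the ideal cluster one anchor and one probe that are never evaluated. For $t\le2m$, symmetry shows that $\mu_{t-1}(x_t)$ equals the posterior mean at one of these two points. Both means are martingales with second moment at most 1, so Doob's inequality bounds them uniformly in $t$. Also (1) bounds $|\tilde\mu_{t-1}-\mu_{t-1}|$ by $O(\Gamma)$.

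Thus all the values $|\tilde\mu_{t-1}(x_t)|$, $t\le2m$, are bounded by a constant with probability at least $1-\eta/2$. A sufficiently negative constant threshold certifies all these evaluations. ∎

### A.3 Proof of Theorem 4.3

Call $A^0,A^1\in\Omega$ *separated* if, for some block $S$, the rows of $\frac12(A^0-A^1)$ restricted to $S$ contain a spread family. For each separated pair, fix one such family and its two-batch design.

**Lemma A.5.** *A uniform $A\in\Omega$ is regular with probability $1-o(1)$. Two independent uniform matrices are separated except with probability at most $e^{-nN_0/128}$.*

*Proof.* The second claim follows from Lemma A.4, applied to the $n/m$ independent blocks.

For the first, it suffices that the off-diagonal part of $A_JA_J^\top/n$ have Frobenius norm at most $z=(\log T)^{-1/4}$ for every $J$. Fix a symmetric $m\times m$ matrix $U$ with zero diagonal and $\|U\|_F=1$. Applying (F3) to $I_n\otimes U$ gives
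$$\Pr\big(|\langle U,A_JA_J^\top\rangle|>nz/2\big)\le2e^{-cnz^2}.$$
Take a union bound over a $1/2$-net of at most $5^{m^2}$ such matrices, and over at most $N^m$ sets $J$. The total is $o(1)$, because $m^2+m\log N=o(nz^2)$. ∎

The next lemma shows that two separated geometries can draw opposite conclusions from the same data.

**Lemma A.6.** *For every $M\ge1$ there are $\Gamma\ge1$ and $\delta_0>0$, depending only on $M,\kappa,\sigma$, such that the following holds for every fixed $q$ and large $T$. Let $A^0,A^1$ be regular and separated, and run their design. Let $p_i$ be the density of the data on $\mathcal X_{A^i}$, and let $\mu^i$ be the corresponding posterior mean at the target. Then*
$$\int_E\min\{p_0,p_1\}\ge\delta_0,\qquad E=\{\mu^0\le-M,\ \mu^1\ge M\}.$$

*Proof.* Let $W^i$ be the vector of Lemma A.2 formed with $A^i$. Then $W^1=W^0+2\Delta$. Choose $\Gamma$ so that $2\ell^\top\bar\Delta\ge5M$.

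Use $(u,W^0)$ as coordinates for the data. By Lemmas A.2 and A.3 and (F4), the two data laws are within $o(1)$ in total variation of
$$P_0^*=\mathcal N(0,vQ)\otimes\mathcal N(0,\Sigma),\qquad P_1^*=\mathcal N(0,vQ)\otimes\mathcal N(-2\bar\Delta,\Sigma).$$

Let $G=\{-3M\le\ell^\top W^0\le-2M\}$. Item 2 of Lemma A.2 gives $P_0^*(G)\ge\delta_1$ for some $\delta_1=\delta_1(M,\kappa,\sigma)>0$. By Cauchy–Schwarz,
$$\delta_1^2\le\int_G\min\{p_0^*,p_1^*\}\cdot\int\Big(p_0^*+\frac{(p_0^*)^2}{p_1^*}\Big).$$
The last integral equals $1+\exp(4\bar\Delta^\top\Sigma^{-1}\bar\Delta)\le1+e^{C\Gamma^2}$. Hence
$$\int_G\min\{p_0,p_1\}\ge\frac{\delta_1^2}{1+e^{C\Gamma^2}}-o(1).$$

Finally, $\mu^0=\ell^\top W^0+o_P(1)$ under $p_0$, and $\mu^1=\ell^\top W^0+2\ell^\top\bar\Delta+o_P(1)$ under $p_1$. So $G\setminus E$ has mass $o(1)$ under $\min\{p_0,p_1\}$. Take $\delta_0=\delta_1^2/(2+2e^{C\Gamma^2})$. ∎

All domains $\mathcal X_{\mathbf A}$ share a natural set of at most $N$ labels. We regard encoders as maps on these labels, and policies as choosing labels.

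**Lemma A.7.** *The encoders into $\mathbb R^d$ can be partitioned into at most $(2NT^{Cd})^N$ classes, within each of which the latent kernels differ entrywise by at most $T^{-3}$.*

*Proof.* Let $\rho=T^{-C'}$. Round each latent point to the lattice $(\rho/\sqrt d)\mathbb Z^d$, which changes distances by at most $\rho$. Join two rounded points if they are within distance $1/\rho$, and choose a rooted spanning forest of this graph. For each label, record that it is a root, or record its parent and its lattice offset from that parent.

The unit ball has volume at most $(2\pi e/d)^{d/2}$. Comparing volumes shows that there are at most $(10/\rho^2)^d$ possible offsets. This gives the stated number of records.

Consider two encoders with the same record. Their rounded distances agree within each tree, and exceed $1/\rho$ between trees. By Hölder continuity and polynomial decay of $\tilde\kappa$, their kernels differ by at most $C\rho^{c}$. Choose $C'$ to make this at most $T^{-3}$. ∎

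*Proof of the theorem.* Put $M=1+|h_0|+\Phi^{-1}(1-\eta)$, and take $\Gamma,\delta_0$ from Lemma A.6. Then fix $q$ with $(1-\delta_0/2)^q\le\eta/4$. The ambient dimension is $D=n+1=\Theta(T^2\log N)$. By padding encoders with zeros, it suffices to treat the largest permitted $d$.

A *box* consists of pairs $(A_l^0,A_l^1)\in\Omega^2$ for $l\le q$. Its *corners* are $\mathbf A^\omega=(A_l^{\omega_l})_{l\le q}$ for $\omega\in\{0,1\}^q$. Call a box *usable* if all its matrices are regular and all its pairs are separated.

A usable box defines a policy $\pi$ that runs the design of pair $l$ in translate $l$, for each $l$. This takes $2qm<T$ evaluations and does not depend on $\omega$. The *mirror policy* $\pi^-$ responds to observations $y$ as $\pi$ responds to $-y$.

**Step 1: fixing the translations.** As the translates move apart, the kernel matrix converges to a block-diagonal matrix. Call the limit the *product model*.

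Under a deterministic policy, the density of the data at $y$ is the Gaussian density for the design determined by $y$, evaluated at $y$. Hence densities and posterior means converge pointwise. By Scheffé's lemma, the data laws converge in total variation.

There are finitely many boxes. We can therefore fix translations such that, for every usable box, every corner and both policies:

- the data law is within $\eta/8$ of its product-model version in total variation;
- with probability at least $1-\eta/8$, the posterior means at all targets are within 1 of their product-model values.

This choice does not involve any encoder.

**Step 2: a box with one latent model.** Suppose that at least a $1/T$ fraction of $\Omega^q$ consists of tuples of regular matrices that have an encoder for which the theorem's conclusion fails. Choose one such encoder for each. By Lemma A.7, there is a set $\mathcal A$ of these tuples whose encoders all lie in one class, and whose density satisfies
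$$\varrho\ge\exp\big(-N(2\log N+Cd\log T)\big).$$

Draw a box uniformly at random. Applying Cauchy–Schwarz once in each of the $q$ coordinates shows that all its corners lie in $\mathcal A$ with probability at least $\varrho^{2^q}$. By Lemma A.5, some pair fails to be separated with probability at most $qe^{-nN_0/128}$.

We have $N_0\ge N/(3q)$ and $\log N=o(n)$. So the first probability exceeds the second when $d\le c'n/\log T$, for a small constant $c'$. Thus some usable box has all its corners in $\mathcal A$.

Fix this box and one encoder from the class. Let $\bar\mu_l(y)$ be that encoder's latent posterior mean at target $l$, after $\pi$ has produced data $y=(y^1,\dots,y^q)$.

**Step 3: this model errs at some corner.** Work in the product model, with $\omega$ uniform. Let $p_{l,0}$, $p_{l,1}$ and $E_l$ be the objects of Lemma A.6 for pair $l$. Define
$$F_+=\{\exists l:\ y^l\in E_l,\ \omega_l=0,\ \bar\mu_l(y)\ge0\},$$
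$$F_-=\{\exists l:\ y^l\in E_l,\ \omega_l=1,\ \bar\mu_l(y)\le0\}.$$
Fix $y$. For each $l$ with $y^l\in E_l$, avoiding both events excludes at least one value of $\omega_l$. Summing over $\omega$ and integrating over $y$ gives
$$\Pr\big((F_+\cup F_-)^c\big)\le\prod_{l=1}^q\int\frac{p_{l,0}+p_{l,1}-1_{E_l}\min\{p_{l,0},p_{l,1}\}}2\le\Big(1-\frac{\delta_0}2\Big)^q\le\frac\eta4.$$
Hence, at some corner $\omega$, one of the two events has probability at least $1/2-\eta/8$.

If that event is $F_+$, use $\pi$. Otherwise use $\pi^-$. Negating $g$ and the noise turns a run of $\pi$ into a run of $\pi^-$ with the same design and with all posterior means negated.

In either case, with probability at least $1/2-\eta/8$, some target has product-model posterior mean at most $-M$ and nonnegative latent mean under the fixed encoder.

**Step 4: the target is certified and unsafe.** Return to the actual domain $\mathcal X_{\mathbf A^\omega}$ and its own encoder. By (8) and $\|K_t\|\le T$, the data satisfy $|y|\le CT$ with probability $1-o(1)$.

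Apply (5) and (6) to the two latent kernels, which differ by at most $T^{-3}$. Their posterior means differ by at most $CT^{-3}\cdot T|y|\le C/T$. With Step 1, it follows that with probability at least $1/2-\eta/2$, we have $|y|\le CT$ and some target $x$ satisfies
$$\mu(x)\le1-M,\qquad\tilde\mu(x)\ge-C/T.$$

Since the posterior standard deviation is at most 1, the choice of $M$ gives $s(x)\le\eta$. Also $c/\sqrt T\le\tilde\sigma(x)\le1$ by (5). Using $h_0\le0$ and $h_0<\beta$, for large $T$ we get
$$\tilde\mu(x)+\beta\tilde\sigma(x)-h_0\ \ge\ -C/T+(\beta-h_0)\tilde\sigma(x)\ >\ 0.$$
So $x$ is certified.

This event is determined by the data. Let the policy finish by evaluating such a target when the event occurs, and an anchor otherwise. The event occurs and the chosen target is unsafe with probability at least $(1/2-\eta/2)(1-\eta)\ge1/2-\eta$.

On the same event, (5) bounds every earlier latent mean in absolute value by $|y|/\sigma\le CT$. No earlier evaluation is at a target. Lowering the threshold outside the $q$ targets to $-CT$, with a larger $C$, therefore certifies all of them.

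The theorem's conclusion thus holds for this encoder, contradicting its choice in Step 2. Together with Lemma A.5, this proves the theorem for all but an $o(1)$ fraction of the domains $\mathcal X_{\mathbf A}$. ∎
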